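\documentclass[letterpaper,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\descr}[1]{\noindent\textbf{#1}}

\begin{document}
\title{A Farthest-First Proof of the 2-Approximation for Instance-level Constrained $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Background knowledge in clustering often takes the form of must-link and cannot-link constraints. Guo, Jia, Liao, Lu and Xue showed that $k$-center with must-link sets and disjoint cannot-link sets admits a 2-approximation, with a stated runtime of $O(nk^3\log n)$. The known proofs solve the problem for a guessed radius and then search for the right guess. We give a shorter proof in which nothing is guessed. Points are assigned to the current centers by a greedy search, and the set held by that search at its most expensive step becomes the next center set. The analysis consists of one elementary lemma and the pigeonhole principle, and it invokes no outside theorem. The algorithm is deterministic, runs in $O(nk^3)$ time, and reduces to Gonzalez's farthest-first traversal when there are no constraints.
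\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} $k$-center problem asks for $k$ centers that serve a dataset within the smallest possible radius. It can be approximated within a factor of 2~\cite{gonzalez,hs}, and no smaller factor is possible unless $\mathcal P=\mathcal{NP}$~\cite{hn}. Gonzalez's proof~\cite{gonzalez} is particularly short. One repeatedly makes the farthest point a new center. Among the first $k+1$ points chosen, two share an optimal cluster, and their distance bounds the radius.

Applications often supply more than distances: some points are known to belong together, and others to belong apart. Such knowledge is modeled by must-link (ML) and cannot-link (CL) constraints~\cite{wc}. Guo et al.~\cite{guo24,guo25} proved that the factor 2 remains attainable under these constraints when the CL sets are disjoint. This paper shows that their main theorem~\cite[Thm.~2]{guo25} has a proof of the same shape as Gonzalez's.

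\subsection{Problem Formulation}

The input is a set $P$ of $n$ points with a metric $d$, an integer $k\ge1$, a family $\mathcal X$ of pairwise disjoint ML sets, and a family $\mathcal Y$ of CL sets, each of size at most $k$. A solution consists of a center set $C\subseteq P$ with $|C|\le k$ and an assignment $\sigma:P\to C$ that is constant on each ML set and injective on each CL set. Its radius is $\max_{p\in P}d(p,\sigma(p))$. We assume that a solution exists, and fix an optimal assignment $\sigma^*$ with radius $r^*$. Distances are evaluated and compared in constant time.

The CL sets are required to be \emph{disjoint}, meaning that they are pairwise disjoint after each ML set is contracted to a point. This is the setting of~\cite{guo25}, whose Alg.~3 contracts the ML sets and then calls a routine that takes disjoint CL sets as input.

\subsection{Challenge}

With arbitrary CL sets, feasibility is already $\mathcal{NP}$-complete~\cite{dr}. The usual reduction from coloring also explains why disjointness must hold after contraction. We record this only to delimit the theorem.

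\begin{Prop}
If the CL sets are only required to be disjoint as subsets of $P$, then feasibility is $\mathcal{NP}$-hard for $k=3$.
\end{Prop}
\begin{proof}
Given a graph, create a point $(u,e)$ for every edge $e$ and endpoint $u$ of $e$, with all distances equal to 1. Points with the same $u$ form an ML set, and points with the same $e$ form a CL set. A solution exists iff the graph is 3-colorable.
\end{proof}

Even disjoint CL sets obstruct the farthest-first argument. A point may be sent far away only because its nearby center is taken by another member of its CL set. The worst-served point can therefore share an optimal cluster with an existing center, however large the current radius is. Earlier proofs get around this by fixing a distance threshold and working in the graph that it defines.

\subsection{Other Related Work}

\descr{Constrained $k$-center.}
Brubach et al.~\cite{brubach} obtained ratio 2 for ML constraints alone. Guo et al.~\cite{guo24,guo25} handle CL sets by trying to match each of them to the centers in a threshold graph. When this fails, Hall's theorem gives a subset with too few neighbors (a \emph{reverse dominating set}), which replaces those neighbors in the center set. The subset is computed by linear programming or from a maximum matching, and the threshold by binary search over all pairwise distances. The same exchange appears earlier in the work of Li, Yi and Zhang~\cite[Sec.~2]{lyz} on $\ell$-diversity clustering. Their argument also rests on Hall's theorem, a matching algorithm and an enumeration of thresholds. More recently, Jia et al.~\cite{jia26} gave a local search algorithm with ratio 2 that takes $O(n^2k^{4.5})$ time per threshold.

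\descr{Bottleneck assignment.}
Our inner search is the classical augmenting path method for bottleneck assignment; see Derigs and Zimmermann~\cite{dz}. The inequality it yields is a constructive form of Gross's duality theorem; see Edmonds and Fulkerson~\cite{ef}. We prove directly what we need.

\subsection{Results and Contribution}

We prove all three guarantees of~\cite[Thm.~2]{guo25}, by a different algorithm and with a better runtime. The idea of trading centers for a larger part of a CL set, so as to keep the centers in distinct optimal clusters, is due to~\cite{lyz,guo24}. The outer loop is due to~\cite{gonzalez}. Our contribution is the observation that the assignment search already passes through a suitable trade, and that this trade can be recognized without knowing $r^*$. This has two consequences.

\begin{itemize}
\item The proof reduces to one lemma (Lem.~\ref{lem:round}) and a pigeonhole argument (Thm.~\ref{thm:main}). Tab.~\ref{tab:compare} shows which earlier steps disappear.
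\item The runtime is $O(nk^3)$ for the entire computation. In particular, we never list all pairwise distances. That listing is Step~2 of~\cite[Alg.~3]{guo25}, and as written it costs $\Theta(n^2)$ in addition to the bound stated there.
\end{itemize}

\begin{table}[t]
\centering
\footnotesize
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{p{0.56\columnwidth}p{0.32\columnwidth}}
\toprule
\textbf{Guo et al.~\cite{guo25}} & \textbf{This paper}\\
\midrule
Threshold graph, candidate radii and binary search (Def.~1, Lem.~9) & Not needed\\[2pt]
Hall's theorem (Lem.~1) & Not needed\\[2pt]
Extraction of a reverse dominating set (Lem.~4, or Lems.~5 and~6) & Not needed\\[2pt]
Triangle inequality after contraction (Lem.~8) & Not needed\\[2pt]
Cited matching algorithm and runtime analysis (Lems.~3 and~7) & Lem.~\ref{lem:round}, proved in full\\[2pt]
Induction on the center set (Lem.~2), argued again for ML sets & One pigeonhole step\\
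\bottomrule
\end{tabular}
\end{table}

\section{Algorithm for a Fixed Center Set}

In this section, we first contract the ML sets. We then give a procedure that assigns all points to a given center set and proposes a center set with one more point.

\subsection{Contracting the ML Sets}
\label{subsec:contract}

Add singletons so that the ML sets partition $P$, and choose one representative from each. Let $V$ be the set of representatives, and let $X_v$ be the ML set of $v\in V$. Replace the members of each CL set by their representatives, and add singletons so that $\mathcal Y$ partitions $V$. Let $s\le k$ be the largest size of a CL set. As in~\cite{guo25}, the cost of assigning $v$ to $c$ is
\[
w(v,c)=\max_{p\in X_v}d(p,c).
\]

Any map $\sigma:V\to C$ that is injective on each CL set extends to $P$ by sending all of $X_v$ to $\sigma(v)$. The extension satisfies all ML and CL constraints and has radius $\max_{v\in V}w(v,\sigma(v))$.

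We use just one property of $w$. For all $u,v\in V$, possibly equal,
\begin{equation}
\sigma^*(u)=\sigma^*(v)\quad\Longrightarrow\quad w(u,v)\le 2r^*.
\label{eq:close}
\end{equation}
Indeed, $v$ and all points of $X_u$ are then within distance $r^*$ of the same optimal center.

\subsection{The Assignment Algorithm}

Alg.~\ref{alg:round} assigns the points one at a time. To place a point $y$ of a CL set $Y$, it starts from $S=C\cup\{y\}$ and selects the cheapest pair in $S$ formed by a non-center and a center outside $Y$. If another point of $Y$ occupies that center, the occupant replaces the center in $S$ and the search continues.

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\caption{Assigning points and proposing centers.}
\label{alg:round}
\KwIn{A center set $C\subsetneq V$ with $|C|\ge s$.}
\KwOut{An assignment $\sigma$ and a set $C^+$.}
Set $\sigma(c)\leftarrow c$ for $c\in C$, leaving the other points unassigned\;
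\For{each $Y\in\mathcal Y$ and each $y\in Y\setminus C$}{
  $S\leftarrow C\cup\{y\}$\;
  \While{$y$ is unassigned}{
    \textbf{Select} $(a,c)\in(S\setminus C)\times(S\setminus Y)$ minimizing $w(a,c)$\;
    \eIf{some $z\in Y$ has $\sigma(z)=c$}{
      \textbf{Swap:} replace $c$ by $z$ in $S$, and set the parent $\pi(z)\leftarrow a$\;
    }{
      \textbf{Shift:} along the chain $a,\pi(a),\dots,y$, assign $a$ to $c$ and each later point to the old center of the point before it\;
    }
  }
}
Let $C^+$ be the set $S$ as it stood when a most expensive pair of the whole run was selected\;
Return $(\sigma,C^+)$\;
\end{algorithm}

For example, take $C=\{0,10\}$ and $Y=\{1,2\}$ on the real line, with the point $2$ already assigned to $0$. The search for $y=1$ selects $(1,0)$, finds the center occupied, and swaps to $S=\{1,2,10\}$. It then selects $(2,10)$, so $2$ moves to $10$ and $1$ takes $0$. The last selection is the most expensive, and hence $C^+=\{1,2,10\}$.

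\subsection{Correctness Proof and Runtime Analysis}

\begin{lem}
\label{lem:round}
Alg.~\ref{alg:round} runs in $O(ns|C|)$ time, and its output has the following properties.
\begin{enumerate}
\item[(a)] The map $\sigma:V\to C$ fixes each center and is injective on each CL set.
\item[(b)] $|C^+|=|C|+1$, and there is a CL set $Y$ such that $C^+\subseteq C\cup Y$ and
\[
w(v,\sigma(v))\le w(a,c)
\]
for all $v\in V\setminus C$, $a\in C^+\setminus C$ and $c\in C^+\setminus Y$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the search for a point $y\in Y$. Suppose that (a) holds for the points assigned so far, as it does initially. The search maintains the following invariant:
\begin{quote}
$S\subseteq C\cup Y$, $|S|=|C|+1$, and $S\setminus C$ consists of $y$ and of points assigned to centers outside $S$.
\end{quote}
Indeed, in a swap we have $z\notin C$ because $\sigma(z)=c\ne z$, and $z\notin S\setminus C$ because its center $c$ is in $S$. So $z$ is new to $S$, and its center leaves as it enters.

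A selection is always possible, since $y\in S\setminus C$ and $|S|>|Y|$. Each swap increases $|S\cap Y|$, so the search reaches a shift within $s$ selections. A parent enters $S$ before its child, so the chain $a,\pi(a),\dots$ runs through distinct points of $Y\setminus C$ and ends at $y$. The shift passes their centers along this chain and brings in only $c$, which no point of $Y$ was using. Thus $y$ becomes assigned and (a) is preserved.

Every pair created by the shift has been selected: $(a,c)$ was selected last, and the pair of $\pi(z)$ and the old center of $z$ was selected just before $z$ entered $S$. So if $R$ is the largest cost of a pair selected in the whole run, then $w(v,\sigma(v))\le R$ for all $v\in V\setminus C$. By the choice of $C^+$, the value $R$ is the minimum of $w$ over $(C^+\setminus C)\times(C^+\setminus Y)$, where $Y$ is the CL set being processed at that moment. Together with the invariant, this gives (b).

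For the runtime, tabulate $w$ on $V\times C$ in $O(n|C|)$ time. Store with each center in $S\setminus Y$ its occupant from $Y$, if any, and its cheapest partner in $S\setminus C$. A swap only adds one point to $S\setminus C$, so starting a search, selecting, swapping and shifting each take $O(|C|)$ time. There are at most $n$ searches, each with at most $s$ selections.
\end{proof}

\section{Whole Algorithm for ML/CL $k$-Center}

The whole algorithm (Alg.~\ref{alg:whole}) starts from a largest CL set, applies Alg.~\ref{alg:round} until it proposes $k+1$ centers, and keeps the best assignment seen.

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\caption{Farthest-first ML/CL $k$-center.}
\label{alg:whole}
\KwIn{$P$, ML sets $\mathcal X$, disjoint CL sets $\mathcal Y$, and $k$.}
\KwOut{A center set and an assignment.}
Contract the ML sets as in Subsec.~\ref{subsec:contract}\;
\lIf{$|V|\le k$}{return $V$ with the identity assignment}
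Let $C_s$ be a CL set of size $s$\;
\For{$i=s,\dots,k$}{
  Let $(\sigma_i,C_{i+1})$ be the output of Alg.~\ref{alg:round} on $C_i$\;
}
Return a pair $(C_i,\sigma_i)$ of smallest radius, $s\le i\le k$\;
\end{algorithm}

\begin{thm}
\label{thm:main}
Without knowing $r^*$, Alg.~\ref{alg:whole} computes in $O(nsk^2)\subseteq O(nk^3)$ time a center set $C\subseteq P$ and an assignment $\sigma$ such that: (1) $d(p,\sigma(p))\le 2r^*$ for every $p\in P$; (2) $\sigma$ satisfies every ML and CL constraint; (3) $|C|\le k$.
\end{thm}

\begin{proof}
By~\eqref{eq:close}, assigning a representative to itself costs at most $2r^*$. This settles the case $|V|\le k$. Otherwise, Lem.~\ref{lem:round} applies in each of the at most $k$ rounds and gives $|C_i|=i$, Conditions (2) and (3), and the runtime. It remains to find one $\sigma_i$ of radius at most $2r^*$.

The optimal assignment $\sigma^*$ is injective on the CL set $C_s$. By the pigeonhole principle, it is not injective on $C_{k+1}$. Choose $i$ such that $\sigma^*$ is injective on $C_i$ but not on $C_{i+1}$, and take distinct $a,c\in C_{i+1}$ with $\sigma^*(a)=\sigma^*(c)$. Let $Y$ be the CL set given by Lem.~\ref{lem:round}(b) for round $i$.

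The points $a$ and $c$ are not both in $C_i$, so we may assume $a\notin C_i$. Then $a\in Y$. Since $\sigma^*$ is injective on $Y$, it follows that $c\notin Y$. Now Lem.~\ref{lem:round}(b) and~\eqref{eq:close} give
\[
w(v,\sigma_i(v))\le w(a,c)\le 2r^*\qquad\text{for all }v\in V\setminus C_i.
\]
The points of $C_i$ are assigned to themselves, so $\sigma_i$ has radius at most $2r^*$.
\end{proof}

\section{Conclusion}

We have given a self-contained proof that $k$-center with ML sets and disjoint CL sets can be approximated within a factor of 2 in $O(nk^3)$ time. Without constraints no swap occurs, $C^+$ is $C$ together with a farthest point, and the argument becomes Gonzalez's. The metric enters only through~\eqref{eq:close}. The same proof therefore bounds the returned radius by the largest cluster diameter of any feasible partition into at most $k$ clusters. In particular, the factor 2 also holds against an optimum whose centers may lie outside $P$.

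\section*{Limitation and Future Work}

\descr{Scope.} The guarantee is proved for Alg.~\ref{alg:whole}, whose output may differ from that of the algorithms in~\cite{guo25,jia26}. We have not compared them experimentally, and we claim nothing for intersecting CL sets.

\descr{Dependence on $k$.} Each round rebuilds the assignment from scratch, because $C^+$ may omit several old centers. We do not know whether reusing assignments between rounds can save a factor of $k$.

\end{document}
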